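# Optimal Encoders in Graph-Relational Domain Adaptation: Exact Characterization, Stability, and Retained Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-relational domain adaptation (GRDA) trains an encoder against a discriminator that predicts whether two encodings come from adjacent domains. Its main theorem (Xu et al., 2022) gives an optimality condition under the implicit assumption that the discriminator can express any function of two encodings. GRDA's inner-product discriminator cannot. We solve the inner-product game for every domain graph and show that both its value and its optimal encoders can differ from those stated. We then strengthen the theorem in two ways, for both kinds of discriminator. First, an encoder with loss gap $\Delta$ is within total variation $O(\Delta^{1/4})$ of an optimal one, and this exponent is sharp. Second, we determine how much domain information an optimal encoder can retain. For sparse graphs on $N$ domains, including all planar and bounded-degree graphs, the maximum is $\gamma\log N+O(1)$, where $\gamma\ge 1/2$ is the fractional independence ratio. For almost all graphs it is $\frac12\log N+O(\log\log N)$.

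## 1 Introduction

A predictor trained in some domains often fails in others. Adversarial domain adaptation (DA) addresses this by learning an encoding $e$ that hides the domain index $u$ (Ganin et al., 2016). The optimum of its adversarial game is *uniform alignment*, meaning that $e$ and $u$ are independent. Xu et al. (2022) proposed GRDA as a relaxation for domains related by a graph: the encoder only has to hide whether two samples come from adjacent domains.

Their Theorem 4.1 says that this game has value $H(\rho)$, where $\rho$ is the edge density and $H$ is the binary entropy. It also says that an encoder is optimal when the conditional edge probability given two encodings is constant. They work out this condition for cliques, stars and chains.

Three questions remain. The proof lets the discriminator match any conditional edge probability, whereas GRDA uses the score $D(e)^\top D(e')$, a positive semidefinite kernel. What is the optimum of that game? Training stops short of the optimum, so what does a nearly optimal loss guarantee? Finally, how far from uniform alignment can an optimal encoder be on a general graph? Our contributions are the following.

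- We find the value and all optimal encoders of the inner-product game, for every weighted graph, every domain prior and every embedding dimension $k\ge2$. The value is $H(\max\{\rho,1/2\})$. On stars, and on cliques with equally likely domains, *every* encoder is optimal.
- We prove a stability theorem with the sharp exponent $1/4$.
- We determine the largest mutual information $I(e;u)$ at the optimum, up to $O(1)$ for sparse graphs and up to $O(\log\log N)$ for almost all graphs.

The last two results also hold for the unrestricted discriminator of the original analysis.

## 2 Related Work

**Equilibria of Adversarial Domain Adaptation.** Optimal encoders have been analyzed for continuously indexed domains (Wang et al., 2020), domain graphs (Xu et al., 2022) and domain taxonomies (Liu et al., 2023). The last work shows that a weighted family of pairwise domain classifiers still forces uniform alignment. These analyses concern exact optima with unrestricted discriminators, and to our knowledge the theorem of Xu et al. has not been strengthened since. In contrast, we account for the form of the graph discriminator, cover approximate optima, and measure the information left at equilibrium.

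**Inner-Product Graph Embedding.** Okuno et al. (2019) showed that inner products of learned features cannot approximate indefinite similarities. Kim et al. (2019) removed this limitation using weights of both signs, and our signed discriminator borrows that idea. Their subject is the approximation of a given similarity. Ours is the effect of the limitation on an opposing encoder.

**Entropy and Graph Partitions.** The fractional independence number governs the largest number of copies of a graph in a host with a given number of edges (Alon, 1981; Friedgut & Kahn, 1998). Our information bound uses logarithmic vertex weights in the same way. Related inequalities compare edge and vertex entropies (Csóka et al., 2018), and partitions into about $\sqrt N$ classes arise in achromatic and harmonious coloring (Edwards, 1997). Our proofs also adapt the rounding argument of Beck & Fiala (1981), Maurey's sampling method (Pisier, 1981), and the factorization lemma of Douglas (1966).

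## 3 Method

In this section we fix notation and define the two games that we analyze.

### 3.1 Problem Setting and Notation

The domain index $u\in[N]$ has a prior $\pi$ with positive entries. The domain graph is a symmetric matrix $A\in[0,1]^{N\times N}$ with $\rho=\pi^\top A\pi\in(0,1)$. It is *simple* if its entries are $0$ or $1$ and its diagonal is zero. We write $J=\mathbf 1\mathbf 1^\top$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean, $L^2$ or operator norm.

We identify an encoder $E$ with the distributions $p_i=p(e\mid u=i)$ on a Euclidean encoding space, and we allow all such families. A GRDA encoder receives $u$ as an input, so it can realize any family if it may randomize or if the data distributions have no atoms.

Let $p=\sum_i\pi_ip_i$, and let $q(e)\in\mathbb R^N$ be the posterior, $q_i=\pi_i\,dp_i/dp$. Conversely, any probability vector $q(e)$ with mean $\pi$ under a distribution $p$ defines an encoder through $dp_i=q_i\,dp/\pi_i$. Define
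$$Mf=\mathbb E[f(e)q(e)],\qquad f\in L^2(p).$$
Then $M1=\pi$ and $\|Mf\|_1\le\|f\|$. The range $S(E)$ of $M$ is the smallest subspace containing $q(e)$ almost surely, and we call it the *posterior span*. The map $M$ vanishes on the orthogonal complement of $\mathrm{span}\{q_1,\dots,q_N\}$. We may therefore restrict it to this finite-dimensional space of bounded functions, which contains the constants.

### 3.2 Graph Discriminators

A discriminator assigns a score $s(e,e')$ to two independent samples $(e,u)$ and $(e',u')$. With the cross-entropy $\ell(a,s)=\log(1+\exp s)-as$, its loss is
$$L_d(s,E)=\mathbb E\,\ell(A_{uu'},s(e,e'))=\mathbb E\,\ell\big(q(e)^\top Aq(e'),\,s(e,e')\big).$$
An encoder is *optimal* if it maximizes $L^*(E)=\inf_sL_d(s,E)$.

**Inner-Product Game.** The scores are $D(e)^\top D(e')$, where $D$ is any measurable map into $\mathbb R^k$ and $k\ge2$ is fixed. This is the GRDA objective; Xu et al. use $k=2$. Here we set
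$$\tau=\max\{\rho,1/2\},\qquad \varphi(t)=\max\{t,0\}.$$

**Signed Game.** The scores form any class of measurable functions that contains $c+tf(e)f(e')$ for all $c,t\in\mathbb R$ and all bounded $f$. The unrestricted discriminator is one example. Here we set
$$\tau=\rho,\qquad\varphi(t)=|t|.$$

In either game let $B=A-\tau J$. A subspace is *admissible* if $\varphi(x^\top Bx)=0$ for all its elements. Thus $B$ must be negative semidefinite on it in the first game, and must vanish on it in the second.

## 4 Theory

We first characterize the optimum, prove its stability, and bound the information it retains. We then apply these results to particular graphs. **All proofs are in Appendix A.**

### 4.1 Analysis of the Two Games

Define the loss gap and the violation of admissibility by
$$\Delta(E)=H(\tau)-L^*(E),\qquad \lambda(E)=\max_{\|f\|\le1}\varphi\big((Mf)^\top B\,Mf\big).$$
Since $|B_{ij}|\le1$, we have $0\le\lambda\le1$. Lemma 4.1 shows that the discriminator can exploit any violation.

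**Lemma 4.1 (Best Response of the Discriminator).** *In either game, $\Delta(E)\ge2\lambda(E)^2$. If $\lambda(E)=0$, then $\Delta(E)=0$.*

**Theorem 4.1 (Exact Global Optimum).** *In either game, $\max_EL^*(E)=H(\tau)$, and $E$ is optimal if and only if $S(E)$ is admissible.*

For the unrestricted discriminator, this restates the theorem of Xu et al. For the inner-product discriminator it corrects that theorem. If $\rho<1/2$, the value is $\log2>H(\rho)$. If $\rho\ge1/2$, the value is $H(\rho)$, but there can be more optimal encoders. Every signed optimum is an inner-product optimum, since $A-\tau J\preceq A-\rho J$.

Next we turn to approximate optima. Let $\mathrm{dist}(E)$ be the infimum of $\max_i\mathrm{TV}(p_i,\tilde p_i)$ over optimal encoders $(\tilde p_i)$, and let $W=\{x:x^\top B\pi=0\}$.

**Theorem 4.2 (Sharp Stability).** *In either game there is a constant $K=K(A,\pi)$ with the following property. For every encoder $E$ there are distributions $r_1,\dots,r_N$ and a weight $\theta\le K\Delta(E)^{1/4}$ such that the encoder $\tilde p_i=(1-\theta)p_i+\theta r_i$ is optimal. In particular,*
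$$\mathrm{dist}(E)\le K\Delta(E)^{1/4}.$$
*Whenever $W$ is not admissible, there are $c>0$ and encoders with arbitrarily small $\Delta(E)>0$ such that $\mathrm{dist}(E)\ge c\,\Delta(E)^{1/4}$.*

A nearly optimal encoder therefore becomes exactly optimal if its output is resampled with small probability. The constant does not depend on the encoding space or on $k$.

We now measure how much GRDA relaxes uniform alignment. For a simple graph $G$ with uniform prior, let $\mathcal I_{\rm ip}(G)$ and $\mathcal I_{\rm sg}(G)$ be the suprema of $I(e;u)$ over the optimal encoders of the two games. Uniform alignment has $I(e;u)=0$, and revealing the domain gives $\log N$. The *fractional independence ratio* of $G$ is
$$\gamma=\frac1N\max\Big\{\sum_iw_i:\ w\in[0,1]^N,\ w_i+w_j\le1\text{ for every edge }ij\Big\}.$$
It is at least $1/2$, with equality if $G$ has a perfect matching.

**Theorem 4.3 (Retained Domain Information).** *Let $G$ be a simple graph with at least one edge, chromatic number $\chi$ and average degree $\bar d$. Then*
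$$\gamma\log N-\tfrac12\log\chi-3\ \le\ \mathcal I_{\rm sg}(G)\ \le\ \mathcal I_{\rm ip}(G)\ \le\ \gamma\log\big(8(1+\bar d)N\big).$$

Both quantities thus equal $\gamma\log N+O(1)$ whenever $\chi$ and $\bar d$ are bounded. This covers planar graphs, such as maps of neighboring states, and graphs of bounded degree. For dense graphs the two bounds separate, but a different argument shows that the fraction $1/2$ is typical.

**Theorem 4.4 (Almost All Graphs).** *There is an absolute constant $C$ such that a uniformly random simple graph on $[N]$ satisfies, with probability tending to one,*
$$\tfrac12\log N-C\ \le\ \mathcal I_{\rm sg}(G)\ \le\ \mathcal I_{\rm ip}(G)\ \le\ \tfrac12\log N+\tfrac12\log\log N+C .$$

### 4.2 Implications for Particular Graphs

We start with the two extremes, where the game imposes no constraint and where it forces uniform alignment. The prior is arbitrary in both corollaries.

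**Corollary 4.1 (No Alignment).** *For a simple graph, every encoder is optimal in the inner-product game if and only if the graph is complete bipartite, or is complete multipartite with parts of equal prior mass.*

**Corollary 4.2 (Uniform Alignment).** *The signed game forces uniform alignment if and only if $A$ is positive or negative definite on $\{\mathbf 1,A\pi\}^\perp$, where the zero space counts as definite. The inner-product game does not force uniform alignment on any simple graph.*

In the following examples the prior is uniform.

**Cliques.** Here $A=J-I$ is negative definite on $\mathbf 1^\perp$, so $\mathcal I_{\rm sg}=0$, while Corollary 4.1 gives $\mathcal I_{\rm ip}=\log N$. The statement that GRDA recovers classic DA on a clique (Xu et al., 2022, Corollary 4.2) thus fails for the inner-product discriminator. One scalar feature with a learned bias and a signed scale restores it. Cliques also attain both outer bounds of Theorem 4.3 up to additive constants.

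**Star Graphs.** A star is complete bipartite, so the inner-product game imposes no constraint. Since $\gamma=1-1/N$, even the signed game allows $I(e;u)=\log N-O(1)$.

**Chain Graphs.** Here $\gamma=\lceil N/2\rceil/N$, so the largest retained information is $\frac12\log N+O(1)$ in both games. For $N\ge4$ the exponent $1/4$ is sharp in the inner-product game. Indeed $\rho<1/2$, so if $W$ were admissible then $W+\mathbb R\pi=\mathbb R^N$ would be admissible too, contrary to Corollary 4.1.

## 5 Conclusion

We characterized the optimal encoders of the GRDA game for its actual discriminator, proved sharp stability, and determined how much domain information can survive at the optimum. The results concern the population game between encoder and discriminator with independently sampled pairs. Future work could close the $\log\log N$ gap in Theorem 4.4, find the best dependence of $K$ on the graph, and relate retained information to target error.

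## A Proof

Throughout, $q'=q(e')$. We use repeatedly that
$$(w+t\pi)^\top B(w+t\pi)=w^\top Bw+t^2(\rho-\tau)\qquad(w\in W).\tag{1}$$
In particular, if $U\subseteq W$ is admissible, then so is $U+\mathbb R\pi$.

### A.1 The Global Optimum

**Proof of Lemma 4.1.** Let $c=\log\frac{\tau}{1-\tau}$. Either $\tau=\rho$ or $c=0$, so $(\rho-\tau)c=0$. The constant score $c$ therefore has loss $\ell(\rho,c)=\ell(\tau,c)=H(\tau)$. It is available in both games, because $c\ge0$ in the inner-product game. Hence $\Delta\ge0$.

We have $\partial_s\ell(a,c)=\tau-a$ and $0\le\partial_s^2\ell\le1/4$. Since $q^\top Aq'-\tau=q^\top Bq'$, every bounded score satisfies
$$0\le L_d(s,E)-H(\tau)+\mathbb E\big[(q^\top Bq')(s-c)\big]\le\tfrac18\mathbb E(s-c)^2.\tag{2}$$

Suppose $\lambda>0$. Take a bounded $f$ of unit norm attaining $\lambda$, and let $\kappa=(Mf)^\top BMf$, so that $|\kappa|=\lambda$. The score $c+4\kappa f(e)f(e')$ is available in the signed game. In the inner-product game $\kappa>0$, and $D=(\sqrt c,2\sqrt\kappa f,0,\dots,0)$ realizes it. By (2), its loss is at most $H(\tau)-4\kappa^2+2\kappa^2$. Thus $\Delta\ge2\lambda^2$.

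Suppose $\lambda=0$. In the signed game, polarization gives $q^\top Aq'=\rho$ almost surely, and $\ell(\rho,s)\ge H(\rho)$ for every $s$. In the inner-product game, (2) and $c\,\mathbb E[q^\top Bq']=0$ give, for bounded $D$,
$$L_d\ge H(\tau)-\sum_{j=1}^k(MD_j)^\top B\,MD_j\ge H(\tau).$$
For an unbounded $D$ of finite loss, apply this to $D\cdot1_{\{\|D\|\le n\}}$. Truncation increases the pointwise loss by at most $\log 2$, so dominated convergence gives the same bound. ∎

**Proof of Theorem 4.1.** By Lemma 4.1, $L^*(E)\le H(\tau)$, with equality exactly when $\lambda(E)=0$, that is, when $S(E)$ is admissible. A constant encoder has $S(E)=\mathbb R\pi$, which is admissible by (1). ∎

**Proof of Corollary 4.1.** The encoder $e=u$ has posterior span $\mathbb R^N$, so every encoder is optimal exactly when $B\preceq0$.

Suppose $ij$ is an edge and a third vertex $l$ is adjacent to neither end. The vector with entries $1,1,-2$ at $i,j,l$ then has $x^\top Bx=2$. So $B\preceq0$ forces non-adjacency to be an equivalence relation, and the graph is complete multipartite with $r\ge2$ parts.

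For such a graph, let $y_a$ be the sum of $x$ over part $a$. Then
$$x^\top Bx=(1-\tau)\Big(\sum_ay_a\Big)^2-\sum_ay_a^2,$$
which is nonpositive for all $x$ exactly when $\tau\ge1-1/r$. This always holds for $r=2$. For $r\ge3$ it means $\rho\ge1-1/r$. Since $1-\rho$ is the sum of the squared masses of the parts, this holds exactly when the masses are equal. ∎

**Proof of Corollary 4.2.** Uniform alignment means $S(E)=\mathbb R\pi$. A non-uniform optimum therefore gives an admissible plane containing $\pi$. Conversely, such a plane contains some $v\ne0$ with $\mathbf 1^\top v=0$, and the equally likely posteriors $\pi\pm\varepsilon v$ give a non-uniform optimum for small $\varepsilon$.

In the signed game this plane is admissible exactly when $v^\top A\pi=v^\top Av=0$. A real quadratic form has no nonzero null vector exactly when it is definite, which proves the first claim.

In the inner-product game on a simple graph, $B_{ii}=-\tau$ and $|B_{ij}|\le\tau$. Every coordinate plane is thus admissible, which settles $N=2$. For $N\ge3$, choose $w\neq0$ in the intersection of $W$ with a coordinate plane. It is not a multiple of $\pi$, and $\mathrm{span}\{w,\pi\}$ is admissible by (1). ∎

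### A.2 Stability

**Lemma A.1 (Correcting a Linear Map).** *Let $Q$ be a quadratic form on a Euclidean space $W$. There is a constant $K_Q$ with the following property. If a linear map $Z$ from a Euclidean space into $W$ satisfies $\varphi(Q(Zf))\le\eta\|f\|^2$ for all $f$, then some linear map $Y$ into $W$ satisfies $\varphi(Q(Yf))=0$ for all $f$ and $\|Y-Z\|\le K_Q\sqrt\eta$.*

**Proof.** After a change of coordinates depending only on $Q$, we have $W=W_+\oplus W_-\oplus W_0$ and $Q(w)=\|w_+\|^2-\|w_-\|^2$. Write $Z=(Z_+,Z_-,Z_0)$.

Let $\varphi(t)=\max\{t,0\}$. The map $(Z_-f,\sqrt\eta f)\mapsto Z_+f$ is a well-defined contraction. Extending it by zero on the orthogonal complement gives $Z_+=G_1Z_-+\sqrt\eta\,G_2$ with contractions $G_1,G_2$. Replacing $Z_+$ by $G_1Z_-$ gives $Y$.

Let $\varphi(t)=|t|$. By symmetry, assume $\dim W_+\ge\dim W_-$. Put $T_\pm=(Z_\pm^*Z_\pm)^{1/2}$. Then $T_\pm^2\preceq T_\mp^2+\eta I\preceq(T_\mp+\sqrt\eta I)^2$. The matrix square root is monotone (Bhatia, 1997), so $\|T_+-T_-\|\le\sqrt\eta$.

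Polar decomposition gives $Z_+=UT_+$, where $U^*U$ is the projection onto the range of $T_+$. It also gives $T_-=U'Z_-$ for a contraction $U'$. The contraction $G=UU'$ satisfies $\|Z_+-GZ_-\|\le\sqrt\eta$ and
$$\|Z_-f\|^2-\|GZ_-f\|^2=\|(I-U^*U)(T_--T_+)f\|^2\le\eta\|f\|^2.$$
By the assumption on dimensions, $G=O|G|$ with $|G|=(G^*G)^{1/2}$ and an isometry $O:W_-\to W_+$. Since $(I-|G|)^2\preceq I-|G|^2$, the display gives $\|OZ_--GZ_-\|\le\sqrt\eta$. Replacing $Z_+$ by $OZ_-$ gives $Y$. ∎

**Proof of Theorem 4.2.** We may assume $\lambda=\lambda(E)>0$. All implied constants depend only on $(A,\pi)$.

*Step 1: reduction to $W$.* Let $b=B\pi$. If $b=0$, put $\Pi=I$. Otherwise fix $z$ with $b^\top z=1$, taking $z=\pi/(b^\top\pi)$ if $b^\top\pi\ne0$, and put $\Pi x=x-(b^\top x)z$. In every case $\Pi$ maps into $W$. We claim that for $x=Mf$ with $\|f\|\le1$,
$$\varphi\big((\Pi x)^\top B\,\Pi x\big)=O(\lambda),\qquad \min_t\|x-\Pi x-t\pi\|=O(\sqrt\lambda).\tag{3}$$
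This is clear if $b=0$. In the other cases we use $x+t\pi=M(f+t)$, which gives
$$\varphi\big((x+t\pi)^\top B(x+t\pi)\big)\le\lambda(1+|t|)^2.\tag{4}$$
If $b^\top\pi\ne0$, then $\Pi x=x+t\pi$ with $t=O(1)$, and (3) follows.

If $b^\top\pi=0$, write $a=b^\top x$. The quadratic form in (4) then equals $x^\top Bx+2ta$. For $t=-z^\top Bx+\frac a2z^\top Bz=O(1)$ it equals $(\Pi x)^\top B\,\Pi x$, which proves the first bound. For $t=\mathrm{sign}(a)\lambda^{-1/2}$, inequality (4) and $|x^\top Bx|\le1$ give $2|a|\lambda^{-1/2}\le5$. Since $x-\Pi x=az$, this proves the second bound.

*Step 2: an admissible subspace near the posteriors.* Apply Lemma A.1 to $\Pi M$ and the form $B$ on $W$, obtaining $Y$. By (1), $S'=\mathrm{range}(Y)+\mathbb R\pi$ is admissible. Let $P$ be the orthogonal projection onto $S'$. By (3) and the lemma, $\|(I-P)M\|=O(\sqrt\lambda)$. As $MM^*=\mathbb E[qq^\top]$,
$$\mathbb E\|q-Pq\|^2=\|(I-P)M\|_F^2=O(\lambda).$$

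*Step 3: restoring positivity.* Set
$$h(e)=\max_i\frac{|q_i-(Pq)_i|}{\pi_i},\qquad\tilde q=\frac{Pq+h\pi}{1+\mathbb Eh},\qquad\theta=\frac{\mathbb Eh}{1+\mathbb Eh}.$$
Then $\tilde q\in S'$, $\mathbb E\tilde q=\pi$, and $\tilde q\ge(1-\theta)q$ entrywise. The measures $d\tilde p_i=\tilde q_i\,dp/\pi_i$ are thus probability distributions of the form $(1-\theta)p_i+\theta r_i$. Their posterior $\tilde q/(\mathbf 1^\top\tilde q)$ lies in $S'$, so they form an optimal encoder. By Lemma 4.1, $\theta=O(\sqrt\lambda)=O(\Delta^{1/4})$.

*Step 4: sharpness.* Choose $w\in W$ such that $\kappa=w^\top Bw$ has $\varphi(\kappa)>0$. Let $e$ be a uniform sign. For small $\varepsilon>0$ take the posterior
$$q(e)=g(e)\pi+\varepsilon ew,\qquad g(e)=1-\varepsilon e\,\mathbf 1^\top w.$$
By (1), $q^\top Aq'=\tau+\varepsilon^2\kappa ee'-(\tau-\rho)g(e)g(e')$. Therefore
$$L_d(s,E)=\mathbb E\,\ell(\tau+\varepsilon^2\kappa ee',s)+(\tau-\rho)\,\mathbb E[g(e)g(e')s(e,e')].$$
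The last term is zero in the signed game and nonnegative in the inner-product game. Hence
$$L^*(E)\ge\tfrac12\big(H(\tau+\varepsilon^2\kappa)+H(\tau-\varepsilon^2\kappa)\big),$$
and $\Delta(E)=O(\varepsilon^4)$.

Let $f(e)=e+\varepsilon\mathbf 1^\top w$ at the two encodings, and $f=0$ elsewhere. Then $|f|\le2$ and $Mf=\varepsilon w$. Consider any optimal encoder within total variation $\theta$ in each domain. Its map $\tilde M$ satisfies $\|\tilde Mf-\varepsilon w\|_1\le4\theta$. But $\tilde Mf/\varepsilon$ lies in the closed cone $\{x:\varphi(x^\top Bx)=0\}$, which excludes $w$. So $\mathrm{dist}(E)\ge c'\varepsilon$ for some $c'>0$. In particular $\Delta(E)>0$, and the claim follows. ∎

### A.3 Retained Information

From here on the prior is uniform and the graph is simple. Call a nonempty set $V\subseteq[N]$ *$(m,t)$-flexible* if the following holds. For every $F\subseteq V$ of size $t$ and all $v_1,\dots,v_{m-1}$ supported on $V$, some $\xi\ne0$ supported on $F$ satisfies
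$$\xi\perp\mathbf 1,\ A\mathbf 1,\ Av_1,\dots,Av_{m-1},\qquad \xi^\top A\xi=0.\tag{5}$$

**Lemma A.2 (Splitting a Set of Domains).** *Let $V$ be $(m,t)$-flexible, with $|V|=n$. There are vectors $x_1,\dots,x_m\ge0$ with sum $\mathbf 1_V$ such that the vectors $v_a=x_a-\mathbf 1_V/m$ satisfy*
$$\mathbf 1^\top v_a=\mathbf 1^\top Av_a=v_a^\top Av_b=0\qquad\text{for all }a,b,\tag{6}$$
*and*
$$\frac1m\sum_a\mathrm{KL}\Big(\frac mnx_a\,\Big\|\,\frac1n\mathbf 1_V\Big)\ge\log n-\log\Big(\frac nm+t\Big).\tag{7}$$

**Proof.** We choose the $x_a$ in order, maintaining (6). At step $a$ let $r=\mathbf 1_V-\sum_{b<a}x_b$. Call $x$ *feasible* if $0\le x\le r$ and (6) holds for $v_1,\dots,v_{a-1}$ together with $v=x-\mathbf 1_V/m$. The vector $r/(m-a+1)$ is feasible, because its $v$ is a linear combination of the earlier $v_b$. At the last step we take this vector, so $x_m=r$.

For $a<m$, let $x_a$ be a feasible $x$ with the fewest *fractional* coordinates, meaning those with $0<x_i<r_i$. Suppose it has at least $t$ of them. Apply (5) to $t$ of these coordinates and to $v_1,\dots,v_{a-1},v$, padded with zero vectors. Moving $x$ along $\xi$ preserves all the equations. When a coordinate first reaches $0$ or $r_i$, we have a feasible vector with fewer fractional coordinates, a contradiction.

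Every positive coordinate of $x_a$ is either fractional or uses up the remainder $r_i$, and the latter happens once for each $i$. The $x_a$ thus have at most $n+mt$ positive entries in total. The entropy of a probability vector is at most the logarithm of its support size, so Jensen's inequality gives (7). ∎

**Proof of Theorem 4.3.** The middle inequality holds because every signed optimum is an inner-product optimum.

*Lower bound.* The linear program defining $\gamma$ has an optimal solution with entries in $\{0,\frac12,1\}$ (Nemhauser & Trotter, 1974). Let $V_0,V_{1/2},V_1$ be its level sets, with sizes $n_0,n_{1/2},n_1$. Then $\gamma N=n_1+n_{1/2}/2$, and no edge joins $V_1$ to $V_1\cup V_{1/2}$. Terms for empty sets are omitted below.

The set $V_1$ is $(n_1,3)$-flexible: it is independent, so only the first two conditions in (5) restrict $\xi$. Lemma A.2 gives vectors $x_a,v_a$ for which the average in (7) is at least $\log n_1-\log4$.

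The set $V_{1/2}$ is $(m,3\chi m)$-flexible for every $m\ge1$. Indeed, any $3\chi m$ vertices contain an independent set of size $m+2$, on which the $m+1$ linear conditions have a nonzero solution. If $n_{1/2}\ge\chi$, take $m=\lfloor\sqrt{n_{1/2}/\chi}\rfloor$, so that $n_{1/2}/m+3\chi m\le5\sqrt{n_{1/2}\chi}$. Lemma A.2 gives vectors $x'_b,v'_b$ for which the average in (7) is at least $\frac12\log(n_{1/2}/\chi)-\log5$. If $n_{1/2}<\chi$, this bound is negative and holds with $m=1$.

Let $e=(a,b)$ be uniform, with posterior
$$q(a,b)=\frac{n_1x_a+mx'_b+\mathbf 1_{V_0}}N=\pi+\frac{n_1v_a+mv'_b}N.$$
This is a probability vector with mean $\pi$. By (6) and the absence of edges between $V_1$ and $V_{1/2}$, the form $A-\rho J$ vanishes on the span of $\pi$, the $v_a$ and the $v'_b$. The encoder is therefore optimal in the signed game. Splitting $I(e;u)=\mathbb E\sum_iq_i\log(Nq_i)$ over the three sets gives
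$$I(e;u)\ge\frac{n_1}N\log n_1+\frac{n_{1/2}}{2N}\log n_{1/2}-\frac12\log\chi-\log5.$$
Since $y\log y\ge-1/2$ on $[0,1]$, this is at least $\gamma\log N-\frac12\log\chi-3$.

*Upper bound.* Let $E$ be optimal in the inner-product game, with posterior span $S$. The form $A$ is nonpositive on $S\cap\mathbf 1^\perp$, so it is not positive definite on any plane in $S$. As $\pi^\top A\pi=\rho>0$, it is nonpositive on $\{x\in S:x^\top A\pi=0\}$. Put $\nu(x)=x^\top A\pi/\rho$. Applying this fact to $x-\nu(x)\pi$ shows that
$$\Gamma(x,y)=\rho\,\nu(x)\nu(y)-x^\top Ay$$
is positive semidefinite on $S$. For entrywise nonnegative $x\in S$, we have $\nu(x)\ge0$ and $\Gamma(x,x)\le\rho\,\nu(x)^2$. By Cauchy–Schwarz, $-\Gamma(q,q')\le\rho\,\nu(q)\nu(q')$. Hence, for every edge $ij$, almost surely
$$q_iq'_j\le q^\top Aq'\le2\rho\,\nu(q)\nu(q').\tag{8}$$

Both $Nq_i$ and $\mu=(1+\nu(q))/2$ are probability densities with respect to $p$. So $\beta_i=\operatorname{ess\,sup}(Nq_i/\mu)$ lies in $[1,2N]$. By (8), every edge satisfies $\beta_i\beta_j\le8\rho N^2=8\bar dN$. With $\Lambda=8(1+\bar d)N$, the weights $w_i=\log\beta_i/\log\Lambda$ are therefore feasible in the definition of $\gamma$. It follows that
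$$I(e;u)\le I(e;u)+\mathrm{KL}(p\,\|\,\mu p)=\frac1N\sum_i\mathrm{KL}(p_i\,\|\,\mu p)\le\frac1N\sum_i\log\beta_i\le\gamma\log\Lambda.\qquad∎$$

### A.4 Almost All Graphs

For a uniformly random graph, $R=2A-J+I$ has zero diagonal and independent uniform signs above it. We use three published results.

- With probability tending to one, $\|R\|\le3\sqrt N$ (Füredi & Komlós, 1981).
- A convex $L$-Lipschitz function $F$ of independent uniform signs satisfies $\Pr(|F-\mathbb EF|\ge t)\le C\exp(-ct^2/L^2)$, with absolute constants $C,c>0$ (Talagrand, 1996).
- Ordered singular values satisfy Mirsky's inequality, $\sum_j(\sigma_j(X)-\sigma_j(Y))^2\le\|X-Y\|_F^2$ (Bhatia, 1997).

For a symmetric $r\times r$ matrix $Z$, let $\psi(Z)=\max_{0\preceq P\preceq I}\mathrm{tr}(PZ)$, the sum of its positive eigenvalues. This function is convex, subadditive, monotone, and $\sqrt r$-Lipschitz in the Frobenius norm. Comparing $Z$ with its positive part gives $\psi(T^\top ZT)\le\|T\|^2\psi(Z)$.

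**Lemma A.3 (A Fixed Subspace).** *There are absolute constants $C_0,c_0>0$ such that, for every fixed $N\times r$ matrix $O$ with $r\ge2$ orthonormal columns and for either sign,*
$$\Pr\big(\psi(\pm O^\top RO)<r^{3/2}/32\big)\le C_0\exp(-c_0r^2).$$

**Proof.** Let $o_i\in\mathbb R^r$ be the rows of $O$, so that $\sum_io_io_i^\top=I$ and $\|o_i\|\le1$. Write $Z=O^\top RO=\sum_{i<j}R_{ij}Z_{ij}$, where $Z_{ij}=o_io_j^\top+o_jo_i^\top$. Then
$$\mathbb E\,\mathrm{tr}Z^2\ge\sum_{i\ne j}\|o_i\|^2\|o_j\|^2\ge r^2-r\ge\frac{r^2}2,\qquad \Sigma:=\sum_{i<j}Z_{ij}^2\preceq\frac12\sum_{i,j}Z_{ij}^2=(r+1)I.$$
Expand the fourth power, pair the signs, and use $\mathrm{tr}(UVUV)\le\mathrm{tr}(U^2V^2)$ for symmetric $U,V$. This gives $\mathbb E\,\mathrm{tr}Z^4\le3\,\mathrm{tr}\Sigma^2\le27r^3/4$. By Hölder's inequality,
$$\mathbb E\,\mathrm{tr}|Z|\ge\frac{(\mathbb E\,\mathrm{tr}Z^2)^{3/2}}{(\mathbb E\,\mathrm{tr}Z^4)^{1/2}}\ge\frac{r^{3/2}}8.$$
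Since $\mathbb E\,\mathrm{tr}Z=0$, we get $\mathbb E\psi(\pm Z)\ge r^{3/2}/16$. As a function of the signs, $\psi(\pm Z)$ is convex and $\sqrt{2r}$-Lipschitz. Talagrand's inequality completes the proof. ∎

**Proof of Theorem 4.4.** We take $N$ large throughout.

*Lower bound.* Let $m=\lfloor\sqrt N\rfloor$ and $t=2^{12}(m+2)$. Apply Lemma A.3 to the at most $N^t$ coordinate subspaces of dimension $t$. With probability tending to one, every $t\times t$ principal submatrix $Z$ of $R$ has $\psi(\pm Z)\ge t^{3/2}/32$ for both signs.

The eigenvalues of $\pm Z$ exceeding $1$ then sum to at least $t^{3/2}/32-t\ge t^{3/2}/64$. Their squares sum to at most $t^2$, so by Cauchy–Schwarz there are at least $t/2^{12}=m+2$ of them. Thus $Z-I$ is positive definite on one subspace of dimension $m+2$ and negative definite on another.

The solution space of the $m+1$ linear conditions in (5) meets both subspaces nontrivially, so it contains a nonzero null vector $\xi$ of the form $Z-I$. Since $\xi\perp\mathbf 1$, we have $2\xi^\top A\xi=\xi^\top(Z-I)\xi=0$. Hence $[N]$ is $(m,t)$-flexible. The equally likely posteriors $mx_a/N$ from Lemma A.2 give a signed optimum with
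$$I(e;u)\ge\log N-\log(N/m+t)=\tfrac12\log N-O(1).$$

*Upper bound, Step 1: a property of the graph.* Now let $r=\lceil4\sqrt{N\log N/c_0}\,\rceil$ and $m=2r$, so that $\sqrt N\le m\le N$. There are at most $(Nm+1)^{5N}\le N^{15N}$ nonnegative integer $N\times m$ matrices whose entries sum to at most $5N$. For each one, fix a matrix $O$ of $r$ leading left singular vectors. By Lemma A.3 and a union bound, with probability tending to one,
$$\|R\|\le3\sqrt N,\qquad\psi(O^\top RO)\ge r^{3/2}/32\quad\text{for all these }O.\tag{9}$$

Fix a graph satisfying (9) and any inner-product optimum for it. With $\delta=10^{-8}$, we claim that
$$\Pr(N\|q\|^2\ge T)\le\frac m{\delta T}\qquad\text{for all }T>0.\tag{10}$$
This suffices, because Jensen's inequality and integration of the tail give
$$I(e;u)\le\mathbb E\log(N\|q\|^2)\le\log(m/\delta)+1=\tfrac12\log N+\tfrac12\log\log N+O(1).$$

*Step 2: sampling concentrated posteriors.* Suppose that the event in (10) has probability $\omega>m/(\delta T)$. Put $\zeta=N/T$. Then
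$$\frac\zeta{\omega N}\le\frac\delta m,\qquad\zeta\le\frac{\delta N}m\le\sqrt N\le m.$$
Draw $q$ conditionally on this event and set $x=q/\|q\|$. We have $1/\|q\|\le\sqrt\zeta$ and $qq^\top\preceq\mathrm{diag}(q)$, and the unconditional mean of $q$ is $\mathbf 1/N$. Hence
$$\|x\|_1\le\sqrt\zeta,\qquad\mathbb Ex_i\le\frac{\sqrt\zeta}{\omega N},\qquad\mathbb E\,xx^\top\preceq\frac\delta mI.\tag{11}$$

Let $h=m\sqrt\zeta/N$, so that $h\|x\|_1\le\delta$. Given $x$, let the numbers $y_i/h$ be independent Poisson variables with means $x_i/h$, and put $z=y-x$. Then
$$\mathbb E\|y/h\|_1\le\frac Nm,\qquad\mathbb E\,zz^\top=h\,\mathrm{diag}(\mathbb Ex)\preceq\frac\delta NI,\qquad\mathbb E\|y\|^2\le2.\tag{12}$$

Take $m$ independent copies $(x_a,y_a)$ of $(x,y)$ as the columns of matrices $X$ and $Y$. An off-diagonal entry of $Y^\top RY-X^\top RX$ equals $z_a^\top Ry_b+x_a^\top Rz_b$. By independence, (9) and (12), its second moment is at most $2(18\delta+9\delta)=54\delta$.

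A diagonal entry has the form $2z^\top Rx+z^\top Rz$. The entries of $R$ are bounded by $1$ in absolute value and its diagonal is zero, so
$$\mathbb E[(z^\top Rx)^2\mid x]=h\sum_ix_i(Rx)_i^2\le\delta\zeta\le\delta m,\qquad \mathbb E[(z^\top Rz)^2\mid x]=4h^2\sum_{i<j}x_ix_j\le2\delta^2.$$
The second moment of a diagonal entry is thus at most $12\delta m$. Altogether, $\mathbb E\|Y^\top RY-X^\top RX\|_F^2\le66\delta m^2$.

Also $\mathbb E\|X^\top X-I\|_F^2\le\delta m$ by (11), and $\mathbb E\|Y-X\|_F^2\le\delta m$ by (12). By Markov's inequality, each of the following four bounds fails with probability at most $1/5$:
$$\sum_{i,a}\frac{Y_{ia}}h\le5N,\qquad\|X^\top X-I\|_F^2\le5\delta m,\qquad\|Y-X\|_F^2\le5\delta m,$$
$$\|Y^\top RY-X^\top RX\|_F^2\le330\,\delta m^2.$$
Fix an outcome in which all four hold and the columns of $X$ lie in $S(E)$.

*Step 3: contradiction.* Optimality gives $X^\top BX\preceq0$. We have $R=2B+(2\tau-1)J+I$. Moreover $0\le2\tau-1\le3/\sqrt N$, because $N^2(2\rho-1)\le\mathbf 1^\top R\mathbf 1\le3N^{3/2}$. Therefore
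$$\psi(X^\top RX)\le\mathrm{tr}\big(X^\top((2\tau-1)J+I)X\big)\le m\big(3\zeta/\sqrt N+1\big)\le4m,$$
and so $\psi(Y^\top RY)\le4m+\sqrt{330\delta}\,m^{3/2}$.

By Mirsky's inequality and $|\sigma-1|\le|\sigma^2-1|$, we have $\sum_{j\le m}(\sigma_j(Y)-1)^2\le20\delta m<m/8$. Hence $\sigma_r(Y)\ge1/2$. The matrix $Y/h$ is one of the integer matrices of Step 1, and its matrix $O$ can be written as $YP$ with $\|P\|\le2$. By (9),
$$\frac{(m/2)^{3/2}}{32}\le\psi(O^\top RO)\le4\psi(Y^\top RY)\le16m+4\sqrt{330\delta}\,m^{3/2}.$$
The left side exceeds $0.011\,m^{3/2}$, and the right side is below $16m+0.008\,m^{3/2}$. This is impossible once $N$ exceeds an absolute constant, which proves (10). ∎
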